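# From Two Components to Many: Local and Generic Identifiability of Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic identifiability of a finite mixture is a global property, whereas local identifiability only asks that a Jacobian have full rank. We show that, apart from explicit obstructions, the two notions differ by at most two components. For every real-analytic model whose mixtures with $k+2$ components are locally identifiable, mixtures with $k$ components are generically identifiable if and only if mixtures with two components are. This holds for unknown mixing probabilities, and also when identifiability is required for all known ones, where the constant $2$ is optimal. For unknown probabilities and models that are not ruled by lines, one extra component suffices, which is again optimal. The proof rests on a unique decomposition theorem for sums of manifolds. As an application, $2k+3$ items suffice to identify a generic mixture of $k$ Bradley–Terry–Luce, Thurstone or similar models from pairwise comparisons, including the link function of each component.

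## 1 Introduction

People who rank the same items often fall into several types, each with its own preferences. If votes are anonymous, an analyst sees only a weighted average of the behavior of these types. The first question is whether this average determines the types and their proportions. Since special parameters usually cause failures, one asks for *generic identifiability*: uniqueness outside a set of measure zero.

Zhang, Zhang, Loh and Liang [1] proved generic identifiability for two-component mixtures of Bradley–Terry–Luce (BTL), multinomial logistic (MNL) and Plackett–Luce (PL) models. Their framework solves one instance of a polynomial system and uses a Gröbner basis to show that the instance is typical. They ask about arbitrarily many components and suggest applications to other learning models. However, their method needs a new symbolic computation for each number of components and each known weight vector. It also does not apply to non-algebraic models such as Thurstone's.

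A much easier property is *local identifiability*, meaning that the Jacobian of the mixture has full column rank [2]. It can be checked by linear algebra at one point, but it says nothing about distant solutions. We show that local identifiability of a slightly larger mixture controls the distant solutions too.

### 1.1 Our results and contributions

Our main result reduces every number of components to the case of two.

**Theorem (Informal).** *Take any real-analytic model whose mixtures with $k+2$ components are locally identifiable. Then its mixtures with $k$ components are generically identifiable if and only if its mixtures with two components are. Failure occurs only when the model is itself a sum of two smaller models, or when two pieces of it are copies of each other.*

The margin of two components does not depend on the dimension of the model. This matters for pairwise comparisons, where each component has $n-1$ parameters but at most about $n/2$ components can be identified.

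**Theorem (Informal).** *Suppose each of $k$ user types follows a BTL model, a Thurstone model, or another model from a countable list of log-concave analytic links. Pairwise comparisons of $2k+3$ items generically identify the scores, the proportions and the links.*

This work makes three contributions:

1. We prove that two ways of writing an analytic manifold as a direct sum have a common refinement, provided there is room for one more summand from each (Theorem 3.1).
2. We deduce necessary and sufficient conditions for generic identifiability, with unknown and with known mixing probabilities (Theorems 3.2 and 3.6). We lower the margin to one for models that are not ruled (Theorem 3.3), and we give matching counterexamples (Proposition 3.7).
3. We verify the conditions for pairwise ranking models, for every $k$ and without computer algebra (Section 4).

### 1.2 Literature review and comparisons

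**Mixtures of ranking models.** Chierichetti, Kumar and Tomkins [3] studied uniform mixtures of two MNL models. From complete rankings of $n$ items, Zhao, Piech and Xia [4] proved generic identifiability of PL mixtures for $n\ge6$ and $k\le\lfloor (n-2)/2\rfloor!$. Zhao, Villamil and Xia [5] treated random utility models for $n\ge\max\{4k-2,6\}$. The tensor method of Allman, Matias and Rhodes [6], used in [4], needs several conditionally independent observations from one user, which a single comparison does not supply. For pairwise data, the recent survey [7] records the two-component theorem of [1].

**Algebraic geometry for identifiability.** For algebraic models with unknown weights, local identifiability means that a secant variety has the dimension given by the parameter count. Chiantini and Ciliberto [8] and Chiantini and Ottaviani [9] obtained identifiability from an additional condition on contact loci. Casarotti and Mella [10] introduced the idea of deriving that condition from the dimension of a larger secant variety.

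The closest result to ours is due to Massarenti and Mella [11, Theorem 1.5]. It states that an irreducible, nondegenerate complex projective variety of dimension $d$ is $k$-identifiable if its Gauss map is nondegenerate and its $(k+1)$-st secant variety has dimension $(k+1)(d+1)-1$. They also observe that secant varieties are counterexamples when the condition on the Gauss map is dropped. Our results go further in three directions:

1. They apply to real-analytic models, for which projective intersection theory is unavailable.
2. They apply to known weights. The mixtures then form a Minkowski sum rather than a secant variety. Earlier work in this setting concerns particular models [1, 12, 13].
3. With one more component, they need no condition on the Gauss map and determine all the exceptions. For projective varieties, the exceptions are exactly the joins (Corollary 3.4).

**Sources of the tools.** The numbers $4\cos^2(\pi a/m)$ in our main proof come from the classical theory of reflection groups. The trace bound that we apply to them is the elementary case of the Schur–Siegel trace problem. Our counterexample for known weights is a double translation hypersurface in the sense of Lie and Wirtinger; see [14]. The exchange argument for joins is as in [11]. The proof of Theorem 3.3 uses the device of intersecting two tangent spans from [10], and ends with an analytic form of the contact locus criterion [9, 10]. Our rank computations use Walecki's path decomposition [15], in the spirit of Draisma's tropical method [16].

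## 2 Background

**Notation.** "Analytic" means real-analytic. A *model* is an analytic map $f:\Theta\to\mathbb R^N$, where $\Theta$ is a second-countable analytic manifold of pure dimension $d\ge1$. The vector $f(\theta)$ lists the observable probabilities or moments of one component. We allow $\Theta$ to be disconnected, so components may come from different families. Null sets are defined through charts.

### 2.1 Generic identifiability

A *$k$-mixture* has parameters $\theta_1,\dots,\theta_k\in\Theta$ and positive mixing probabilities $p_1,\dots,p_k$ with sum $1$. We observe
$$
\eta(p,\theta)=\sum_{r=1}^k p_r f(\theta_r).
$$

**Definition 2.1 (Generic identifiability).** With *unknown* probabilities, $k$-mixtures are generically identifiable if, for almost every $(p,\theta)$, each solution of $\eta(p',\theta')=\eta(p,\theta)$ is a reordering of the pairs $(p_r,\theta_r)$. With *known* probabilities, we fix $p'=p$ and require the same for almost every $\theta$. When this holds for $k=1$, we call $f$ *generically injective*.

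Unknown probabilities can be absorbed into the model. The *cone* of $f$ is the model
$$
\hat f(t,\theta)=t\,(1,f(\theta)),\qquad (t,\theta)\in(0,\infty)\times\Theta .
$$
A mixture with unknown probabilities is an unweighted sum of $k$ values of $\hat f$.

**Definition 2.2 (Local identifiability).** A model $g$ satisfies $(R_m)$ if
$$
\big[\,Dg(u_1)\mid\cdots\mid Dg(u_m)\,\big]
$$
has full column rank for almost every $(u_1,\dots,u_m)$.

Condition $(R_m)$ implies $(R_{m-1})$ and does not involve the mixing probabilities. On a connected parameter space, it holds as soon as the rank is full at one point.

**Definition 2.3 (Obstructions).** A model $g$ is:

- *split* if, in some local analytic coordinates $(a,b)$ with both blocks nonempty, $g(a,b)=g_1(a)+g_2(b)$;
- *self-similar* if $g\circ\psi=\mu g+c$ for some $\mu>0$, some vector $c$, and some analytic diffeomorphism $\psi\ne\mathrm{id}$ between nonempty open sets of parameters;
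- *ruled* if every $u$ in some nonempty open set lies on an analytic arc $\gamma$ with $\gamma(0)=u$ and $g(\gamma(s))=g(u)+sw$ for some $w\neq0$.

### 2.2 Pairwise ranking models

**Probabilistic model.** A *link* is an analytic distribution function $F$ on $\mathbb R$ whose density is positive, even and log-concave. A user with link $F$ and scores $a\in\mathbb R^n$ prefers item $i$ to item $j$ with probability $F(a_i-a_j)$. The logistic link gives the BTL model, and the normal link gives the Thurstone model.

**Identifiability.** Scores matter only up to a common shift, and rescaling a link is the same as rescaling the scores. We therefore fix a finite or countable set $\mathcal F$ of links, no two of which satisfy $F(x)=\tilde F(\kappa x)$ for some $\kappa>0$. The model is
$$
\Theta=\mathcal F\times(\mathbb R^n/\mathbb R\mathbf 1),\qquad f(F,a)=\big(F(a_i-a_j)\big)_{i<j}. \tag{1}
$$

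## 3 A framework for generic identifiability of mixtures

This section states the general results. Complete proofs are in Appendix A.

### 3.1 Sums of manifolds

Let $X_1,\dots,X_k$ be germs at $0$ of analytic submanifolds of $\mathbb R^N$. If their tangent spaces at $0$ are linearly independent, addition maps their product diffeomorphically onto a germ of a submanifold. We denote it by $X_1\oplus\dots\oplus X_k$.

**Theorem 3.1 (Common refinement).** *Suppose that*
$$
S=X_1\oplus\dots\oplus X_k=Y_1\oplus\dots\oplus Y_l .
$$
*Assume that, for all $i,j$, the addition map $S\times X_i\times Y_j\to\mathbb R^N$ is an immersion on a dense subset of a neighborhood of the origin. Then there are germs $Z_{ij}$, some of which may be points, such that*
$$
X_i=\bigoplus_j Z_{ij},\qquad Y_j=\bigoplus_i Z_{ij}.
$$

*Proof sketch.* We can exchange the extra point of $X_i$ with the $i$-th summand of the first decomposition. We can also exchange the extra point of $Y_j$ with the $j$-th summand of the second. These two involutions preserve the total sum, so the hypothesis forces them to generate a finite group. The eigenvalues describing the relative position of the two decompositions are therefore totally positive algebraic integers. A trace count then shows that the two decompositions of the tangent space are compatible, and we integrate their intersections. ∎

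### 3.2 Unknown mixing probabilities

**Theorem 3.2.** *Let $k\ge2$, and suppose $\hat f$ satisfies $(R_{k+2})$. For unknown mixing probabilities, the following are equivalent:*

1. *$k$-mixtures are generically identifiable;*
2. *$2$-mixtures are generically identifiable;*
3. *$f$ is generically injective and $\hat f$ is not split.*

**Theorem 3.3.** *Let $k\ge2$. Suppose $f$ is generically injective and not ruled, and $\hat f$ satisfies $(R_{k+1})$. Then $k$-mixtures with unknown mixing probabilities are generically identifiable.*

A complex projective variety $X$ is called *$k$-identifiable* if a general sum of $k$ points of its affine cone has only one such expression, up to order.

**Corollary 3.4.** *Let $X$ be an irreducible complex projective variety of dimension $d$, and let $k\ge2$. Suppose its $(k+2)$-nd secant variety has dimension $(k+2)(d+1)-1$. Then $X$ is $k$-identifiable if and only if it is not the join of two varieties whose dimensions add up to $d-1$.*

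**Example 3.5 (Grouped data).** Partition $\mathbb R$ into any fixed collection of at least $3k+3$ intervals of positive length. By Theorem 3.3, a generic mixture of $k$ Gaussians, with unknown means, variances and weights, is determined by the probabilities of these intervals.

### 3.3 Known mixing probabilities

A prescribed weight vector, such as the uniform one, could lie inside the null set discarded by Theorem 3.2. The next theorem covers every weight vector.

**Theorem 3.6.** *Let $k\ge2$, and suppose $f$ satisfies $(R_{k+2})$. The following are equivalent:*

1. *$k$-mixtures are generically identifiable for every choice of known mixing probabilities;*
2. *$2$-mixtures are generically identifiable for every choice of known mixing probabilities;*
3. *$f$ is neither split nor self-similar.*

**Proposition 3.7 (Tightness).** *For every $k\ge2$, Theorem 3.6 becomes false if $(R_{k+2})$ is replaced by $(R_{k+1})$, and Theorem 3.3 becomes false if $(R_{k+1})$ is replaced by $(R_k)$.*

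**Remark 3.8.** Let $m$ be the largest number for which the relevant condition $(R_m)$ holds. By the rank theorem, mixtures with more than $m$ components are not generically identifiable. In the absence of the listed obstructions, mixtures with at most $m-2$ components are. At most two values of $k$ remain undecided, and only one in the setting of Theorem 3.3.

## 4 Generic identifiability of mixtures of ranking models

We now apply the framework to the model (1). Table 1 summarizes the results, and complete proofs are in Appendix B.

**Table 1: Pairwise comparisons of $n$ items**

| Mixing probabilities | Previous work [1] | This work | Necessary by parameter count |
|---|---|---|---|
| unknown | BTL, $k=2$, $n\ge5$ | any links, any $k$, $n\ge 2k+3$ | $n\ge2k+1$ |
| known | BTL, $k=2$, $n\ge5$, $p_1=0.7$ | any links, any $k$, any $p$, $n\ge2k+4$ | $n\ge2k$ |

### 4.1 Unknown mixing probabilities

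**Theorem 4.1.** *If $k\ge2$ and $n\ge2k+3$, then $k$-mixtures of the model (1) with unknown mixing probabilities are generically identifiable.*

*Proof sketch.* When the scores are far apart, the tangent space approaches the span of the pairs that are adjacent in the ranking. Edge-disjoint Hamiltonian paths then give $(R_{k+1})$ for $\hat f$. By log-concavity, the direction of a line in the model would have distinct entries and no monotone subsequence of length three. This is impossible for $n\ge5$, so Theorem 3.3 applies. ∎

### 4.2 Known mixing probabilities

**Theorem 4.2.** *If $k\ge2$ and $n\ge2k+4$, then $k$-mixtures of the model (1) are generically identifiable for every choice of known mixing probabilities.*

*Proof sketch.* The same degeneration gives $(R_{k+2})$ for $f$. Looking at three items at a time rules out splitting and self-similarity, so Theorem 3.6 applies. ∎

**Remark 4.3.** The results of [1] establish condition 2 of Theorem 3.2 for BTL models with $n\ge5$, and for 3-slate MNL and PL models with $n\ge4$. For each of these models, one full-rank Jacobian with $k+2$ components therefore certifies generic identifiability with $k$ components.

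## 5 Conclusion and discussion

Except for the last two values allowed by the Jacobian, adding components to an analytic mixture creates no new kind of generic ambiguity. Every failure is already visible with two components.

Some boundary questions remain. Our counterexample for known weights has a disconnected parameter space, and we do not know whether $(R_{k+1})$ suffices in Theorem 3.6 when $\Theta$ is connected. We also do not know whether it suffices in Theorem 3.2 for all ruled models. Finally, the results concern exact probabilities. A quantitative form of Theorem 3.1 could lead to sample complexity bounds.

## References

[1] X. Zhang, X. Zhang, P.-L. Loh and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

[2] T. J. Rothenberg. Identification in parametric models. *Econometrica* 39, 1971.

[3] F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

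[4] Z. Zhao, P. Piech and L. Xia. Learning mixtures of Plackett–Luce models. *ICML*, 2016.

[5] Z. Zhao, T. Villamil and L. Xia. Learning mixtures of random utility models. *AAAI*, 2018.

[6] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

[7] S. Fang, R. Han, Y. Luo and Y. Xu. Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727, 2026.

[8] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.

[9] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[10] A. Casarotti and M. Mella. From non defectivity to identifiability. arXiv:1911.00780.

[11] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

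[12] J. Lindberg, C. Améndola and J. I. Rodriguez. Estimating Gaussian mixtures using sparse polynomial moment systems. arXiv:2106.15675.

[13] H. Melánová, B. Sturmfels and R. Winter. Recovery from power sums. arXiv:2106.13981.

[14] J. B. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Math.* 49, 1983.

[15] B. Alspach. The wonderful Walecki construction. *Bull. Inst. Combin. Appl.* 52, 2008.

[16] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

[17] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[18] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society, 2005.

---

# Supplementary Material

## A Supplementary material for Section 3

### A.1 Reminder from analytic geometry

We use two standard facts.

**(F1)** On a connected analytic manifold, the zero set of a nonzero analytic function is null and nowhere dense. In particular, the rank of an analytic matrix is locally constant on an open set of full measure.

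**(F2)** If $H$ is analytic near a closed Euclidean ball $B$, then the number of connected components of $B\cap H^{-1}(c)$ is bounded independently of $c$. This is Gabrielov's uniform finiteness theorem; see [17, Theorem 3.14].

We regard vector fields on a submanifold of $\mathbb R^N$ as $\mathbb R^N$-valued functions. We write $\partial_vw$ for the directional derivative, so that $[v,w]=\partial_vw-\partial_wv$.

### A.2 Proof of Theorem 3.1

Write $s=\sum_i x_i(s)=\sum_j y_j(s)$ for the two decompositions of $s\in S$. The tangent space decomposes as
$$
T_sS=\bigoplus_iU_i=\bigoplus_jW_j,\qquad U_i=T_{x_i(s)}X_i,\quad W_j=T_{y_j(s)}Y_j .
$$
The corresponding projections are $P_i=dx_i$ and $Q_j=dy_j$. In Steps 1–3 we work at $s=0$.

**Step 1: Two exchanges generate a finite group.** Fix $i$ and $j$. On $S\times X_i\times Y_j$, define
$$
\sigma(s,a,b)=\big(s-x_i(s)+a,\ x_i(s),\ b\big),\qquad
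\tau(s,a,b)=\big(s-y_j(s)+b,\ a,\ y_j(s)\big).
$$
These are germs of analytic involutions. They fix the origin and preserve $H(s,a,b)=s+a+b$. We claim that $\gamma=\sigma\tau$ has finite order.

Let $B$ be a small closed coordinate ball around the origin, and let $\nu$ be the bound from (F2). Suppose the germs $\gamma^0,\dots,\gamma^\nu$ are distinct. Choose a connected neighborhood of the origin that each of them maps diffeomorphically into the interior of $B$.

By (F1) and the hypothesis, this neighborhood contains a point $z$ at which $H$ is an immersion and for which $\gamma^0(z),\dots,\gamma^\nu(z)$ are distinct. Since $H\circ\gamma^r=H$, the map $H$ is an immersion at each of these points. They are therefore $\nu+1$ isolated points of one fiber, a contradiction.

Thus $\gamma$ has finite order, and the derivatives of $\sigma$ and $\tau$ at the origin generate a finite group.

**Step 2: The eigenvalues of $P_iQ_j$.** Identify $U_i\times W_j$ with the space of tangent vectors $(u+w,-u,-w)$. Both derivatives preserve this space, and they act by
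$$
\sigma(u,w)=(-u-P_iw,\ w),\qquad \tau(u,w)=(u,\ -w-Q_ju).
$$
By averaging, choose an inner product on $U_i\times W_j$ that is invariant under the finite group.

The orthogonal map $\sigma$ negates $(u,0)$ and fixes $(-\tfrac12P_iw,w)$, so these two vectors are orthogonal. The same reasoning applies to $\tau$. Hence
$$
\big\langle(u,0),(P_iw,0)\big\rangle=2\big\langle(u,0),(0,w)\big\rangle=\big\langle(0,Q_ju),(0,w)\big\rangle .
$$
So $Q_j:U_i\to W_j$ and $P_i:W_j\to U_i$ are adjoint for the induced inner products. It follows that
$$
M_{ij}=P_iQ_j|_{U_i}
$$
is diagonalizable with nonnegative eigenvalues, and that its rank is $\dim Q_j(U_i)$.

Suppose $M_{ij}u=\lambda u$ with $u\neq0$ and $\lambda>0$. Put $e_1=(u,0)$ and $e_2=(0,Q_ju)$. Then
$$
\sigma\tau e_1=(\lambda-1)e_1-e_2,\qquad \sigma\tau e_2=\lambda e_1-e_2 .
$$
On this plane, $\sigma\tau$ has determinant $1$, trace $\lambda-2$, and finite order. Therefore
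$$
\lambda=2+\zeta+\zeta^{-1}\quad\text{for some root of unity }\zeta. \tag{2}
$$

**Step 3: The projections commute.** Fix $i$. Let $\lambda_1,\dots,\lambda_R$ be all the nonzero eigenvalues of $M_{i1},\dots,M_{il}$, with multiplicity. Since $\sum_jM_{ij}$ is the identity of $U_i$,
$$
\lambda_1+\dots+\lambda_R=\dim U_i,\qquad R=\sum_j\dim Q_j(U_i). \tag{3}
$$
By (2), the $\lambda_r$ are nonzero algebraic integers in a common cyclotomic field, and all their conjugates are positive. For each $r$, the product of the images of $\lambda_r$ under the Galois group is a positive integer. By the AM–GM inequality, the average of these images is at least $1$.

Averaging the first identity in (3) over the Galois group now gives $R\le\dim U_i$. But $U_i$ is contained in $\bigoplus_jQ_j(U_i)$, which has dimension $R$. The two spaces are therefore equal, and $Q_j(U_i)\subseteq U_i$ for all $i,j$. In other words, every $P_i$ commutes with every $Q_j$.

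After a translation, the hypotheses also hold at every $s$ near $0$. So the maps $P_iQ_j$ are analytic fields of projections, and
$$
T_sS=\bigoplus_{i,j}D_{ij},\qquad D_{ij}=U_i\cap W_j .
$$

**Step 4: Integration.** Let $v$ and $w$ be vector fields in $D_{ij}$ and $D_{i'j'}$, where $(i',j')\ne(i,j)$. We claim that
$$
\partial_wv\in D_{ij}. \tag{4}
$$
If $i'\ne i$, then $x_i$ is constant along $w$, and hence so is the subspace $U_i$. Thus $\partial_wv\in U_i$, and likewise $\partial_vw\in U_{i'}$. If $j'\ne j$, the same argument gives $\partial_wv\in W_j$. This proves (4) when both indices differ.

Suppose $i'\ne i$ and $j'=j$. The distribution $W_j$ is tangent to a foliation, so $[w,v]\in W_j$. Applying $P_i$ gives $\partial_wv=P_i[w,v]\in D_{ij}$. The remaining case is symmetric.

Now regard $\omega=P_iQ_j$ as an $\mathbb R^N$-valued $1$-form on $S$. Its exterior derivative is
$$
d\omega(v,w)=\partial_v(\omega w)-\partial_w(\omega v)-\omega[v,w].
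$$
If $v$ and $w$ lie in different summands $D_{i'j'}$, this vanishes by (4). If they lie in the same summand, it vanishes because that summand is closed under brackets, being an intersection of two integrable distributions.

Hence $P_iQ_j=dz_{ij}$ for an analytic map $z_{ij}$ with $z_{ij}(0)=0$. This map has constant rank, so its image is a germ of a submanifold $Z_{ij}$ with tangent space $D_{ij}$. Comparing differentials gives $x_i=\sum_jz_{ij}$. Thus $X_i\subseteq\bigoplus_jZ_{ij}$, and equality holds because the dimensions agree. The same argument applies to $Y_j$. ∎

### A.3 Proofs of Theorems 3.2 and 3.6

Let $g$ be a model, let $p_1,\dots,p_k>0$, and put $\Phi(u)=\sum_ip_ig(u_i)$. We first show that a competing solution at a generic point persists on a neighborhood.

**Lemma A.1.** *Suppose $g$ satisfies $(R_k)$. For almost every $u$, each $u'$ with $\Phi(u')=\Phi(u)$ has the following properties. The map $\Phi$ is an immersion at $u$ and at $u'$. Moreover, there is a local analytic diffeomorphism $\Psi$ with $\Psi(u)=u'$ and $\Phi\circ\Psi=\Phi$.*

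*Proof.* Let $D$ be the dimension of the domain of $\Phi$, and let $\Sigma$ be the closed null set on which $\Phi$ is not an immersion. Since $\Phi$ is locally Lipschitz, $\Phi(\Sigma)$ has zero $D$-dimensional Hausdorff measure. Away from $\Sigma$, the map $\Phi$ is locally bi-Lipschitz onto its image. Hence $\Phi^{-1}(\Phi(\Sigma))$ is null, and we discard it.

Cover the complement of $\Sigma$ by countably many open sets $V_\alpha$ on which $\Phi$ is an embedding. Choose them so small that $\Phi(V_\alpha)$ is the zero set of an analytic map $h_\alpha$ on an open set $O_\alpha$ of the target.

On each connected component of $\Phi^{-1}(O_\alpha)$, the map $h_\alpha\circ\Phi$ either vanishes identically or has a null zero set. Discard all these null sets.

If $u$ remains and $\Phi(u')=\Phi(u)$, then $u'$ lies in some $V_\alpha$, and $h_\alpha\circ\Phi$ vanishes near $u$. Take $\Psi=(\Phi|_{V_\alpha})^{-1}\circ\Phi$. ∎

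**Lemma A.2.** *Suppose $g$ satisfies $(R_{k+2})$ and is not split. For almost every $u$ and every $u'$ with $\Phi(u')=\Phi(u)$, there are a permutation $\pi$, local analytic diffeomorphisms $\psi_i$ and vectors $c_i$ such that*
$$
\psi_i(u_i)=u'_{\pi(i)},\qquad p_{\pi(i)}\,g\circ\psi_i=p_i\,g+c_i. \tag{5}
$$

*Proof.* Take $u$ and $u'$ as in Lemma A.1. Let $X_i$ be the germ parametrized by $p_i(g-g(u_i))$ near $u_i$. Let $Y_j$ be the germ parametrized by $p_j(g-g(u'_j))$ near $u'_j$.

Lemma A.1 says that $\bigoplus_iX_i=\bigoplus_jY_j$, and $(R_{k+2})$ gives the hypothesis of Theorem 3.1. Since $g$ is not split, each row and each column of the array $(Z_{ij})$ has exactly one entry of positive dimension. Thus $X_i=Y_{\pi(i)}$ for a permutation $\pi$. Comparing the two parametrizations of this germ gives (5). ∎

**Proof of Theorem 3.6.** Since $(R_{k+2})$ implies $(R_4)$, it suffices to prove that conditions 1 and 3 are equivalent for each $k\ge2$.

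Assume condition 3, and apply Lemma A.2 to $g=f$. As $f$ is not self-similar, every $\psi_i$ is the identity. Hence $u'_{\pi(i)}=u_i$. Since $f$ is not constant near $u_i$, equation (5) also gives $p_{\pi(i)}=p_i$. This proves condition 1.

Conversely, suppose $f$ is split in coordinates $(a,b)$, and choose $p_1=p_2$. The pair of components $(a,b),(a',b')$ gives the same sum as the pair $(a,b'),(a',b)$. These pairs differ whenever $a\ne a'$ and $b\ne b'$.

Suppose instead that $f\circ\psi=\mu f+c$ with $\psi\ne\mathrm{id}$, and choose $p_1=\mu p_2$. Then
$$
p_1f(v)+p_2f(\psi(w))=p_1f(w)+p_2f(\psi(v)).
$$
The two mixtures differ whenever $v\ne w$ and $v\ne\psi(v)$.

In both cases we leave the other components unchanged, and identifiability fails on a nonempty open set. ∎

**Proof of Theorem 3.2.** Again it suffices to compare conditions 1 and 3. Take $g=\hat f$ and all $p_i=1$. The non-identifiable tuples $((t_i,\theta_i))_i$ form a set that is invariant under a common rescaling of the $t_i$. This set is therefore null exactly when its slice $\sum_it_i=1$ is null.

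Assume condition 3. By Lemma A.2, $g\circ\psi_i=g+c_i$. Write $T_v=\operatorname{im}Dg(v)$. Because $g$ is a cone, $T_v$ contains $g(v)$. For $v$ near $u_i$, we also have
$$
g(v)+c_i=g(\psi_i(v))\in T_{\psi_i(v)}=T_v .
$$
So $c_i$ lies in $T_v$ for every such $v$, and $(R_2)$ forces $c_i=0$. Hence $\hat f(u'_{\pi(i)})=\hat f(u_i)$. The weights agree, and generic injectivity shows that the parameters agree.

Conversely, if $\hat f$ is split, the exchange in the preceding proof gives a nonempty open set of non-identifiable mixtures. If $f$ is not generically injective, then on a set that is not null we can replace $\theta_1$ by another parameter with the same image. ∎

### A.4 Proof of Theorem 3.3

Consider a $k$-tuple at which the Jacobian for $\hat f$ has full rank. Let $X_1,\dots,X_k$ be the corresponding local pieces of the image of $\hat f$, now without translation. For $x=(x_1,\dots,x_k)\in\prod_iX_i$, put $U_i=T_{x_i}X_i$ and $T=\bigoplus_iU_i$.

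The second fundamental form of $X_i$ is the symmetric bilinear map $\mathrm{II}_i(v,w)=\partial_vw \bmod U_i$. Define
$$
K_i(x)=\{w\in U_i:\ \mathrm{II}_i(v,w)\in T/U_i\ \text{ for all }v\in U_i\}.
$$
The position vector is a tangent field on a cone, so $x_i\in K_i(x)$. Call a tuple *good* if all the dimensions $\dim K_i$ are constant near it. By (F1), good tuples form an open set of full measure. On this set, the spaces $K_i$ vary analytically.

**Step 1: At good tuples, $\mathrm{II}_1$ vanishes on $K_1\times K_1$.** Fix $r\ne1$. Let $x'$ be obtained from $x$ by moving $x_r$ to a nearby point $x'_r$, with tangent space $U'_r$, and let $T'$ be the new total tangent space. By $(R_{k+1})$, the spaces $U_1,\dots,U_k,U'_r$ are independent for a dense set of pairs $(x,x'_r)$.

For such a pair, take $w\in K_1(x)$ and $w'\in K_1(x')$. By symmetry of $\mathrm{II}_1$,
$$
\mathrm{II}_1(w,w')\in (T\cap T')/U_1=\Big(\bigoplus_{i\ne r}U_i\Big)\Big/U_1 .
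$$
By continuity, membership in the last space persists for every good $x$ with $x'=x$. Intersecting over all $r\ne1$ gives $\mathrm{II}_1(w,w')=0$ for all $w,w'\in K_1(x)$.

**Step 2: At good tuples, $K_i(x)=\mathbb Rx_i$.** It suffices to treat $i=1$. Fix $x_2,\dots,x_k$, and regard $K=K_1$ as a distribution on $X_1$. Let $w,w'$ be fields in $K$, and let $v$ be any tangent field.

Since $\partial_wv\in T$ for all such $v$, the space $T$ is constant along integral curves of $w$. By Step 1, the field $\partial_ww'$ is tangent to $X_1$. Moreover,
$$
\partial_v\partial_ww'=\partial_w(\partial_vw')+\partial_{[v,w]}w'\in T .
$$
Hence $\partial_ww'\in K$. Thus $K$ itself is constant along integral curves of its own fields.

Suppose $\dim K\ge2$. Choose a nonzero $w_0\in K(x)$ whose first coordinate is zero, and let $w$ be the field obtained by projecting $w_0$ orthogonally onto $K$. Along its integral curve through $x_1$ we have $w=w_0$. So this curve is the segment $x_1+sw_0$, on which the weight $t$ is constant.

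The same construction works at every nearby point of $X_1$. Then $f$ is ruled, contrary to assumption.

**Step 3: Uniqueness.** Take $u$, $u'$ and $\Psi$ from Lemma A.1. They give a manifold $S$ with two decompositions $s=\sum_ix_i(s)=\sum_jy_j(s)$. Both tuples are good on a dense open subset of $S$, and we work there.

Mixed second derivatives between different summands vanish. So the kernel of the second fundamental form of $S$ is $\bigoplus_iK_i$. Computing this kernel from both decompositions gives
$$
L:=\operatorname{span}(x_1,\dots,x_k)=\operatorname{span}(y_1,\dots,y_k).
$$
Write $y_j=\sum_ic_{ji}(s)x_i$. Differentiating gives
$$
dy_j\equiv\sum_ic_{ji}\,dx_i\pmod L .
$$
Regard both sides as maps into $T/L=\bigoplus_iU_i/\mathbb Rx_i$. The left side has rank $d$, and the right side has rank $d\cdot\#\{i:c_{ji}\ne0\}$. Hence each $y_j$ is a multiple of a single $x_i$.

The $y_j$ are independent and $\sum_jy_j=\sum_ix_i$, so the $y_j$ are a permutation of the $x_i$. By continuity this also holds at the original point. Generic injectivity and the rescaling argument from Theorem 3.2 complete the proof. ∎

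### A.5 Proof of Corollary 3.4

Let $\hat X$ be the affine cone over $X$. Let $g$ be the inclusion of the smooth locus of $\hat X\setminus\{0\}$, regarded as a real model. The dimension hypothesis is $(R_{k+2})$.

Sums involving a singular point or $0$ lie in a subvariety of smaller dimension. Also, the tuples that admit a second decomposition form a constructible set. So $k$-identifiability of $X$ is equivalent to generic identifiability of unweighted sums of $k$ values of $g$.

If $X$ is a join of the stated kind, then $g$ is split. The exchange argument shows that $X$ is not $k$-identifiable.

Conversely, suppose $X$ is not $k$-identifiable. The proof of Theorem 3.2 shows that, for some pair $u,u'$ as in Lemma A.1, the array $(Z_{ij})$ has a row or column with two entries of positive dimension. By symmetry, assume it is row $i$. Then near $u_i$ we have a nontrivial direct sum $\hat X=A+B$, where
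$$
A=u_i+Z_{ij},\qquad B=\bigoplus_{j'\ne j}Z_{ij'} .
$$

Since $\hat X$ is a cone, $a+b\in T_aA\oplus T_bB$. So there is a unique vector $c(a,b)$ with $a-c\in T_aA$ and $b+c\in T_bB$. Consider the four differences
$$
c(a,b)-c(a,b'),\quad c(a,b')-c(a',b'),\quad c(a',b')-c(a',b),\quad c(a',b)-c(a,b).
$$
They sum to zero and lie in $T_aA$, $T_{b'}B$, $T_{a'}A$ and $T_bB$, respectively. By $(R_2)$, these spaces are independent almost everywhere. Hence $c$ is constant.

After replacing $A$ by $A-c$ and $B$ by $B+c$, we have $a\in T_aA$ and $b\in T_bB$. For the untranslated summand $x_i=a+b$, this gives
$$
a=Q_jx_i,\qquad b=x_i-Q_jx_i .
$$
Both $x_i$ and $Q_j$ are holomorphic branches of algebraic functions of $s$. The Zariski closures $\hat A$ and $\hat B$ of $A$ and $B$ are therefore irreducible and have the same dimensions as $A$ and $B$. They are cones, because the position vector is tangent to them.

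The closure of $\hat A+\hat B$ is irreducible, has dimension at most $d+1$, and contains an open piece of $\hat X$. It therefore equals $\hat X$, and $X$ is the required join. ∎

### A.6 Details for Example 3.5

Let $f(\mu,v)$ be the vector of interval probabilities of $\mathcal N(\mu,v)$. Two values of the distribution function determine $(\mu,v)$, so $f$ is injective. This settles $k=1$, so assume $k\ge2$.

Take $m=k+1$ distinct means, all with variance $1$. A linear relation among the columns of the Jacobian gives a function
$$
e^{-t^2/2}\sum_{r=1}^m q_r(t)e^{\mu_rt},\qquad \deg q_r\le2,
$$
whose integral over each interval is zero. This function has at least $3m$ real zeros. By Rolle's theorem it has at most $3m-1$, unless every $q_r$ vanishes. Hence $\hat f$ satisfies $(R_{k+1})$.

Suppose $f$ is affine along an arc $(\mu(s),v(s))$. The second derivative of the density in $s$ is the density times a polynomial of degree at most $4$. Its integral vanishes on at least five intervals, so the polynomial is zero. Its quartic coefficient is $v'^2/(4v^4)$, so $v$ is constant. Its quadratic coefficient is then $\mu'^2/v^2$, so $\mu$ is constant. Thus $f$ is not ruled, and Theorem 3.3 applies. ∎

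### A.7 Proof of Proposition 3.7

**Known probabilities.** Fix distinct real numbers $\alpha_0,\dots,\alpha_k$, and put $c_m=\sum_{l\ne m}2/(\alpha_m-\alpha_l)$. On $\Theta=\{\pm1\}\times(\mathbb R\setminus\{\alpha_0,\dots,\alpha_k\})$, define
$$
f(\epsilon,t)=\epsilon\Big(\frac1{\alpha_m-t}-\frac{c_m}{2k}\Big)_{m=0}^k .
$$
The functions $(t-\alpha_m)^{-2}$ are linearly independent, so $(R_{k+1})$ holds. The model is one-dimensional, so it is not split.

Suppose a self-similarity sends $(\epsilon,t)$ to $(\epsilon',\psi(t))$. Differentiating shows that $\big((\alpha_m-\psi(t))/(\alpha_m-t)\big)^2$ does not depend on $m$. There are at least three indices, so two of the ratios are equal, which forces $\psi(t)=t$. Then $\epsilon'=\mu\epsilon$ with $\mu>0$, so the map is the identity. Thus condition 3 of Theorem 3.6 holds.

Now consider the polynomial
$$
P(t)=\sum_m\lambda_m\prod_{l\ne m}(t-\alpha_l)^2 .
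$$
For $\lambda=(-1,\delta,\dots,\delta)$ with $\delta>0$ small, it has degree $2k$. It has two simple real roots $t_m<\alpha_m<t'_m$ near each of $\alpha_1,\dots,\alpha_k$.

The matrix $\big((t_j-\alpha_m)^{-2}\big)_{1\le j,m\le k}$ is diagonally dominant. Hence every nearby tuple $(t_1,\dots,t_k)$ arises in the same way from a nearby $\lambda$.

For all these $\lambda$ we have $P'(\alpha_m)/P(\alpha_m)=c_m$. Expanding the logarithmic derivative over the $2k$ roots gives
$$
\sum_{j=1}^kf(+1,t_j)=\sum_{j=1}^kf(-1,t'_j).
$$
So uniform $k$-mixtures fail to be identifiable on a nonempty open set.

**Unknown probabilities.** Let $\Theta$ be the circle, and let
$$
f(\theta)=\big(\cos\theta,\sin\theta,\dots,\cos(k-1)\theta,\sin(k-1)\theta,\ \cos k\theta\big).
$$
This model is injective and not ruled. A mixture reveals the Fourier coefficients $\hat\mu_1,\dots,\hat\mu_{k-1}$ of its mixing measure, together with $\operatorname{Re}\hat\mu_k$.

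Fix the first $k-1$ coefficients of a probability measure with exactly $k$ atoms. By the Carathéodory–Toeplitz theorem [18], the $k$-atom probability measures with these coefficients correspond bijectively, through $\hat\mu_k$, to the points of a circle of positive radius.

A vertical line meets this circle at most twice. So the fibers are finite, and $\hat f$ satisfies $(R_k)$ by the rank theorem. On the nonempty open set where the line through $\hat\mu_k$ is not tangent, there is a second mixture with the same observations. ∎

## B Supplementary material for Section 4

For a link $F$, write $\varphi=F'$ and $h=-\varphi'/\varphi$. The function $h$ is odd, nondecreasing, analytic and nonconstant, so it is strictly increasing. In particular,
$$
\varphi(2t)/\varphi(t)\le e^{-t\,h(t)}\longrightarrow0\qquad(t\to\infty). \tag{6}
$$
We abbreviate $v_{ij}=v_i-v_j$. Since $\varphi>0$, the model (1) is an immersion.

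### B.1 Absence of obstructions

**Lemma B.1.** *For $n\ge5$, the model (1) is generically injective, and it is not self-similar, ruled or split.*

*Proof.* **Self-similarity.** Suppose that $\tilde F(a'_{ij})=\mu F(a_{ij})+c_{ij}$ on a small connected open set, where $a'=\psi(a)$. Then $a'_{ij}=G_{ij}(a_{ij})$ for analytic functions $G_{ij}$ with positive derivative, and
$$
G_{ij}(x)+G_{jl}(y)=G_{il}(x+y)\qquad(i<j<l).
$$
Differentiating shows that $G_{ij}(x)=\kappa x+\beta_{ij}$ with a common $\kappa>0$.

By analyticity, $\tilde F(\kappa x+\beta_{ij})=\mu F(x)+c_{ij}$ for all real $x$. The limits at $\pm\infty$ give $c_{ij}=0$ and $\mu=1$. Setting $x=0$ gives $\beta_{ij}=0$. By the choice of $\mathcal F$, we conclude that $\tilde F=F$, and then $\kappa=1$. So $\psi$ is the identity.

Generic injectivity now follows from Lemma A.1 with $k=1$.

**Second derivatives.** Points with distinct scores are dense, so it suffices to rule out the other two properties at such a point. Label the items so that $a_1>\dots>a_n$.

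If $D^2f(v,w)\in\operatorname{im}Df$, then $h(a_{ij})v_{ij}w_{ij}=u_{ij}$ for some vector $u$. Hence, for all $i<j<l$,
$$
q_{ijl}(v,w):=h(a_{il})v_{il}w_{il}-h(a_{ij})v_{ij}w_{ij}-h(a_{jl})v_{jl}w_{jl}=0 .
$$
Put $x=v_{ij}$, $y=v_{jl}$, $\alpha=h(a_{ij})$, $\beta=h(a_{jl})$ and $\gamma=h(a_{il})$. Then $0<\alpha,\beta<\gamma$, and
$$
q_{ijl}(v,v)=(\gamma-\alpha)x^2+2\gamma xy+(\gamma-\beta)y^2 . \tag{7}
$$
This binary form is nondegenerate.

**Rulings.** A segment through $f(F,a)$ gives a nonconstant vector $v$ with $q_{ijl}(v,v)=0$ for all triples. By (7), either $x=y=0$, or $xy<0$ and $x+y\ne0$.

If two entries of $v$ were equal, every triple containing them would be constant, and so would $v$. Thus $v$ has distinct entries and no monotone subsequence of length three. For $n\ge5$, this contradicts the Erdős–Szekeres theorem.

**Splittings.** A splitting gives a nontrivial decomposition $\mathbb R^n/\mathbb R\mathbf 1=V_1\oplus V_2$ that is orthogonal for every $q_{ijl}$. The projection $M$ onto $V_1$ along $V_2$ is then self-adjoint for $q_{ijl}$. So it preserves the radical of this form, which is $\{v:v_i=v_j=v_l\}$.

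The transpose of $M$ therefore preserves the plane spanned by the functionals $v_{ij}$ and $v_{jl}$. Intersecting the planes of two triples that share a pair shows that every functional $v_{ij}$ is an eigenvector. The relation $v_{ij}+v_{jl}=v_{il}$ forces all the eigenvalues to agree. Then $M$ is scalar, a contradiction. ∎

### B.2 Local identifiability

**Lemma B.2.** *The model (1) satisfies $(R_m)$ for $n\ge2m$. Its cone satisfies $(R_m)$ for $n\ge2m+1$.*

*Proof.* Fix the links of the $m$ components. The remaining parameter space is connected, so it suffices to find one point of full rank.

For an ordering $(i_1,\dots,i_n)$ of the items, set $a_{i_s}=-st$. Differentiate $f$ in the direction that raises the first $s$ scores together, and divide by $\varphi(t)$. By (6), as $t\to\infty$ the result tends, up to sign, to the coordinate vector of the pair $\{i_s,i_{s+1}\}$. At the same time, $f$ tends to the $0$–$1$ vector that records the ordering. It suffices to choose $m$ orderings for which the relevant limit vectors are independent.

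**The model, with $n=2m$.** Label the items by $\mathbb Z/2m$. For $r=0,\dots,m-1$, use the ordering
$$
(r,\ r+1,\ r-1,\ r+2,\ r-2,\ \dots,\ r+m).
$$
Consecutive entries sum to $2r$ or $2r+1$. So no pair is consecutive in two orderings, and the limit vectors are distinct coordinate vectors.

**The cone, with $n=2m+1$.** Add an item $\infty$, and use the orderings
$$
\Pi_r=(r+1,\ r-1,\ r+2,\ r-2,\ \dots,\ r+m,\ \infty,\ r).
$$
Again no pair is consecutive twice. The pairs $\{s,s+1\}$ with $0\le s\le m-1$ are never consecutive. It remains to show that the $m$ limits of the vectors $(1,f)$ are independent on these $m$ coordinates and the first coordinate.

In $\Pi_r$, item $s$ precedes item $s+1$ exactly when $r<s$ or $r=s+1$. Suppose $c_0,\dots,c_{m-1}$ are the coefficients of a linear relation, and set $c_m=c_{m+1}=0$. Then
$$
\sum_{r<s}c_r+c_{s+1}=0\qquad(0\le s\le m),
$$
where the equation for $s=m$ comes from the first coordinate. Subtracting consecutive equations gives $c_s=c_{s+1}-c_{s+2}$ for $0\le s\le m-1$. By downward induction, all the $c_s$ vanish.

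**Adding an item.** In either case, pass from $n\ge m$ items to $n+1$. The old coordinates do not involve the $m$ new scores $a^{(r)}_{n+1}$, so the Jacobian is block triangular. Up to nonzero factors, its new block contains the matrix
$$
\Big(\varphi_r\big(a^{(r)}_j-a^{(r)}_{n+1}\big)\Big)_{1\le j,r\le m}.
$$
This matrix is nonsingular when $a^{(r)}_r=a^{(r)}_{n+1}$ and all other scores of component $r$ are far away. By (F1) it is nonsingular almost everywhere, which completes the induction. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

If $n\ge2k+3$, Lemma B.2 gives $(R_{k+1})$ for $\hat f$. By Lemma B.1, $f$ is generically injective and not ruled. Theorem 3.3 now gives Theorem 4.1.

If $n\ge2k+4$, Lemma B.2 gives $(R_{k+2})$ for $f$. By Lemma B.1, $f$ is neither split nor self-similar. Theorem 3.6 now gives Theorem 4.2. ∎
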